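# Optimal Sobolev Regularity of Transport Maps at the Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flux field of the quadratic Beckmann problem is one derivative smoother than the source and target densities. We study when an invertible transport map can share this gain in Sobolev spaces. On a smooth bounded domain in $\mathbb R^d$, $d\ge2$, consider probability densities in $W^{s,p}$, $s>0$, $1<p<\infty$, that are bounded above and away from zero. If $sp\ge d$, any two of them are joined by a bi-Lipschitz transport map of class $W^{s+1,p}$. It is the flow end point of a Lipschitz vector field of the same class, and all bounds are uniform. The new case is $sp=d$, where the densities may be discontinuous and Beckmann's flux need not be Lipschitz. We repair the flux by a nonlinear, divergence free correction. The threshold is sharp: for $sp<d$, a generic continuous target is not the image of the uniform distribution under any Lipschitz homeomorphism. If moreover $s$ is an integer and $(s+1)p>d-1$, it is not the image under any $W^{s+1,p}$ homeomorphism either. Finally, for $sp=d$, densities that may vanish or blow up are joined by a quasiconformal map, provided their logarithms lie in $W^{s,p}$ and have bounded boundary traces.

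## 1. Introduction

A flow based generative model learns a vector field whose flow carries a source distribution to a target distribution. Error bounds for such models rest on two properties of the exact field. A Lipschitz bound makes the flow stable, and higher smoothness fixes the rate of approximation by neural networks [3, 20]. One therefore wants to know how much of each follows from the smoothness of the densities.

Gottschalk and Riedlinger [17] approach this question through the quadratic Beckmann problem. For positive $C^{k,\alpha}$ densities they obtain a flux in $C^{k+1,\alpha}$ and, if $k\ge1$, a vector field and a flow in $C^{k,\alpha}$. They propose the Sobolev case as the next step.

In general a transport map can gain at most one derivative, since its Jacobian determinant is a quotient of the densities. Dacorogna and Moser [15] achieved this gain in Hölder spaces, and Ye [27] achieved it in $W^{k,p}$ for $kp>d$. A flow construction on $\mathbb R^d$ is given in [12]. In all these results the densities are Hölder continuous. For merely bounded densities, Rivière and Ye [22] obtain Hölder homeomorphisms. Burago and Kleiner [11] and McMullen [21] found continuous densities that admit no bi-Lipschitz transport. To our knowledge, the gain of a derivative has remained undecided for $kp\le d$.

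We prove that bi-Lipschitz transport maps of class $W^{s+1,p}$ exist for all pairs of $W^{s,p}$ densities bounded above and away from zero if and only if $sp\ge d$ (Theorems 3.6 and 4.4). The critical case, which contains discontinuous densities in $H^{d/2}$, thus falls on the positive side. Below it, the gain of a derivative fails for homeomorphisms even without a Lipschitz requirement, at least for integer $s$ with $(s+1)p>d-1$. This inequality is automatic in dimensions two and three.

The main tool is a correction of Beckmann's flux. We expand the flux in wavelets and change each term by a divergence free field, so that the trace free part of its gradient vanishes at one point. That point is the barycenter of the nearby wavelet coefficients, and this choice makes the sum over all scales telescope.

That a nonlinear choice can recover boundedness at a critical exponent was discovered by Bourgain and Brezis [6, 7]. For $s=1$ and without a boundary, a Lipschitz flux can also be derived from their approximation theorem; see [26] for general operators and [8] for other critical spaces. Our construction is different. It covers all $s$, handles the boundary condition, and gives a Lipschitz bound that is only logarithmic in the critical norm. As in the argument of Beale, Kato and Majda [2], the logarithm allows us to continue to large data.

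The same correction treats degenerate densities. If $sp=d$ and $\log\rho\in W^{s,p}$ has a bounded trace, then the probability density $\rho$ is exactly the Jacobian of a quasiconformal map, in every dimension $d\ge2$ (Theorem 5.1). Bonk, Heinonen and Saksman showed in the plane that such weights are comparable to quasiconformal Jacobians [4]. In higher dimensions they treated logarithmic potentials of small measures [5], and we borrow from that work the idea of composing many nearly conformal maps.

Section 2 fixes the setting. Section 3 corrects the flux and constructs the transport maps. Section 4 treats the subcritical range and Section 5 treats degenerate densities. Section 6 lists open questions, and Appendix A collects standard facts on function spaces.

**Notation.** $W^{s,p}$ is the Sobolev–Slobodeckij space. For $0<\sigma\le s$ we put
$$p_\sigma=\frac{sp}{\sigma},\qquad |f|_\sigma=\|f\|_{W^{\sigma,p_\sigma}(\Omega)},\qquad \|f\|_\sigma=\|f\|_\infty+|f|_\sigma ,$$
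and $X^\sigma$ is the space with norm $\|\cdot\|_\sigma$. We set $s_0=\min\{s,1/2\}$ and $r_0=p_{s_0}$. For a vector field $w$, we write $\nabla w=(\partial_jw_i)_{ij}$, and
$$Dw=\nabla w-\tfrac1d(\nabla\cdot w)I$$
is its trace free part. The mean of $g$ over a set $E$ is $\langle g\rangle_E$. Points are split as $x=(x',x_d)$, and vector fields likewise.

## 2. Transport Maps and Flows in Sobolev Spaces

A map $\Phi:\Omega\to\Omega$ transports $\nu=\rho_\nu\,dx$ to $\mu=\rho_\mu\,dx$ if $\Phi_*\nu=\mu$. For a bi-Lipschitz homeomorphism this means
$$\rho_\mu(\Phi)\,|\det\nabla\Phi|=\rho_\nu\quad\text{a.e.}$$
We denote the flow of a time dependent vector field $\xi$ by $\Phi_{0,t}(\xi)$.

**Assumptions 2.1.** Let $d\ge2$, $s>0$ and $1<p<\infty$.

- **A1)** $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $C^\infty$ boundary. After a dilation, $|\Omega|=1$.
- **A2)** The probability densities satisfy $0<\kappa\le\rho_\nu,\rho_\mu\le K$.
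- **A3)** Their $W^{s,p}(\Omega)$ norms are at most $M$.

Assumption A1) is in force throughout.

If $w$ is Lipschitz, vanishes on $\partial\Omega$ and has $\|\nabla w\|_\infty\le1/2$, we extend it by zero. Then $\mathrm{id}+w$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ with constant at most $1+2\|\nabla w\|_\infty$, and it maps $\Omega$ onto itself. Our transport maps will be composed of such maps and their inverses.

**Lemma 2.2 (Changes of variables).** *Let $sp\ge d$, and let $\phi$ be an $L$-bi-Lipschitz homeomorphism of $\Omega$ with positive Jacobian.*

1. *For $0\le\tau\le1$, composition with $\phi^{\pm1}$ has norm at most $CL^C$ on $W^{\tau,q}(\Omega)$.*
2. *Let $\nabla\phi\in X^\sigma$, $\tau<\sigma+1$ and $1<q\le p_\sigma$. Then $\|(\nabla\phi)^{-1}\|_\sigma$ and the norm of composition with $\phi^{\pm1}$ on $W^{\tau,q}(\Omega)$ are bounded in terms of $L$ and $\|\nabla\phi\|_\sigma$.*

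*Proof.* For (1), change variables in the integrals defining the norm. For (2), Cramer's rule and Proposition A.1(2) bound $(\nabla\phi)^{-1}$. Now use induction on $\lceil\tau\rceil$, Proposition A.1(3), and the identities
$$\nabla(g\circ\phi)=(\nabla\phi)^T(\nabla g\circ\phi),\qquad \nabla(g\circ\phi^{-1})=\big((\nabla\phi)^{-T}\nabla g\big)\circ\phi^{-1}.\qquad\square$$

## 3. Beckmann's Problem at the Critical Exponent

In this section $sp\ge d$.

### 3.1. Potential theory and Sobolev estimates

Let $\int_\Omega f=0$. Among the fields that are tangent to $\partial\Omega$ and have divergence $f$, the one of least $L^2$ norm is Beckmann's flux $\nabla u$. Here $\Delta u=f$ with homogeneous Neumann condition.

**Theorem 3.1 (Elliptic estimates [1, 13, 16]).** *For $\sigma\ge0$ and $1<q<\infty$,*
$$\|\nabla u\|_{W^{\sigma+1,q}(\Omega)}\le C\|f\|_{W^{\sigma,q}(\Omega)},\qquad \|\nabla u\|_{B^1_{\infty,\infty}(\Omega)}\le C\|f\|_\infty .$$

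For $sp=d$ this flux need not be Lipschitz. Take $u=x_1x_2\log\log(1/|x|)$ near an interior point $0$, and cut it off smoothly. On the annulus $|x|\sim2^{-j}$, the function $\Delta u$ is $1/j$ times a rescaled function with uniformly bounded derivatives. Since $\sum j^{-p}<\infty$, it is continuous and lies in $W^{s,p}$. However, $\partial_1\partial_2u$ is unbounded.

### 3.2. Summation over scales

Fix $A_0\ge1$ and $j_0\ge0$. Let $Q$ range over the dyadic cubes of side $\ell_Q\le2^{-j_0}$. We write $y_Q$ for the center of $Q$ and put $B_Q=B(y_Q,A_0\ell_Q)$. Cubes with coefficient $c_Q=0$ are omitted from all sums.

**Lemma 3.2 (Barycenters).** *Let $r\ge1$ and let $c=(c_Q)\in\ell^r$ be nonnegative. Put $\mathsf m=\sum_Qc_Q^r\,\delta_{y_Q}$, and let $x_Q$ be the barycenter of $\mathsf m$ restricted to $3B_Q$. Then for every $x\in\mathbb R^d$,*
$$\sum_{Q:\;x\in2B_Q}c_Q\,\frac{|x-x_Q|}{\ell_Q}\le C(d,A_0)\,r\,\|c\|_{\ell^r}.$$

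*Proof.* Put
$$R_j=A_02^{-j},\qquad d_j=\int_{B(x,5R_j)}\frac{|y-x|}{R_j}\,d\mathsf m(y),\qquad S_j=\sum_{i\ge j}d_i .$$
Summing a geometric series under the integral gives $S_j\le10\,\mathsf m(B(x,5R_j))$.

Let $\ell_Q=2^{-j}$ and $x\in2B_Q$, and write $m_Q=\mathsf m(3B_Q)$. Then $B(x,R_j)\subset3B_Q\subset B(x,5R_j)$. The annulus between these two balls around $x$ has mass at most $d_j$, so
$$S_j\le10(m_Q+d_j).$$
By the definition of the barycenter,
$$\frac{|x-x_Q|}{R_j}\le\min\Big\{5,\frac{d_j}{m_Q}\Big\}\le\frac{6d_j}{m_Q+d_j}.$$
We may assume $d_j>0$. Using $c_Q\le m_Q^{1/r}$ and the concavity of $t^{1/r}$, we obtain
$$c_Q\frac{|x-x_Q|}{R_j}\le6d_j(m_Q+d_j)^{1/r-1}\le60\,d_jS_j^{1/r-1}\le60\,r\big(S_j^{1/r}-S_{j+1}^{1/r}\big).$$
For each $j$, only boundedly many cubes have $x\in2B_Q$. The sum over $j$ telescopes, and $S_{j_0}\le10\|c\|_{\ell^r}^r$. $\square$

### 3.3. Lipschitz solutions to the divergence constraint

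**Theorem 3.3 (Corrected flux).** *Let $f\in X^s$ have mean zero, let $r\ge r_0$, and put $F_r=\|f\|_\infty^{1-r_0/r}|f|_{s_0}^{r_0/r}$. There is a Lipschitz field $w=\mathcal R_rf$ with $\nabla\cdot w=f$ in $\Omega$ and $w=0$ on $\partial\Omega$ such that*

1. *$|\nabla w|_\sigma\le C_\sigma|f|_\sigma$ for $s_0\le\sigma\le s$;*
2. *$\|Dw\|_\infty\le C\,rF_r+C\|f\|_{L^\infty(\partial\Omega)}$.*

*The constants do not depend on $f$ or $r$. In particular, for $f\neq0$ and $r=r(f):=r_0\log(e+|f|_{s_0}/\|f\|_\infty)$,*
$$\|\nabla w\|_\infty\le C\|f\|_\infty\log\Big(e+\frac{|f|_{s_0}}{\|f\|_\infty}\Big).\tag{3.1}$$

*Proof.* Functions in $W^{s,p}$ have boundary traces, because $s>1/p$.

*Step 1: Localization.* Let $\mathbb H=\{x_d>0\}$. Cover $\overline\Omega$ by finitely many bounded open sets $U$, each with a smooth volume preserving diffeomorphism $\Psi$ such that $\Psi(U\cap\Omega)=\Psi(U)\cap\mathbb H$. A rigid motion followed by a vertical shear will do. Split Beckmann's flux $\nabla u$ by a subordinate partition of unity. It suffices to subtract from each piece a divergence free field supported in $U$, so that the result vanishes on $\partial\Omega$ and obeys (1) and (2).

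Push one piece forward by $\Psi$, and extend it across $\partial\mathbb H$ by higher order reflection and a cutoff. The resulting field $v$ has compact support in $\Psi(U)$, has $v_d=0$ on $\partial\mathbb H$, and obeys the estimates of Theorem 3.1 on $\mathbb R^d$. Since $\|\nabla u\|_\infty\le C\min\{\|f\|_\infty,|f|_{s_0}\}\le CF_r$, we also have
$$\|\nabla\cdot v\|_{L^\infty(\partial\mathbb H)}\le CF_r+C\|f\|_{L^\infty(\partial\Omega)}.\tag{3.2}$$
Pulling a field $w$ back by $\Psi$ preserves its divergence and conjugates $\nabla w$, up to an error $C|w|$. For (2) it is therefore enough to bound $|w|+|Dw|$ on $\mathbb H$.

Expand $v=\sum c_Qa_Q$ as in Proposition A.2, with $j_0$ so large that $4B_Q\subset\Psi(U)$ whenever $c_Q\ne0$. Then $\|c\|_{\ell^\infty}\le C\|f\|_\infty$ and $\|c\|_{\ell^{r_0}}\le C|f|_{s_0}$. Hence
$$\|c\|_{\ell^r}\le CF_r.\tag{3.3}$$

*Step 2: The corrections.* Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. We define divergence free fields $z_Q$ and put $b_Q=a_Q-z_Q$.

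Call $Q$ *interior* if $2B_Q\subset\mathbb H$. For a trace free matrix $E$, the field
$$\zeta_E(x)_i=\frac1d\sum_j\partial_j\Big[\chi(|x|)\big((Ex)_ix_j-(Ex)_jx_i\big)\Big]$$
is divergence free, is supported in the unit ball, and equals $Ex$ near $0$. With $x_Q$ from Lemma 3.2, set
$$E_Q=Da_Q(x_Q),\qquad z_Q(x)=\ell_Q\,\zeta_{E_Q}\Big(\frac{x-x_Q}{\ell_Q}\Big).$$
The matrix $E_Q$ vanishes unless $x_Q\in B_Q$, so $b_Q$ is supported in $2B_Q$. Moreover $Db_Q(x_Q)=0$, and therefore
$$|Db_Q(x)|\le C\,|x-x_Q|/\ell_Q.\tag{3.4}$$

Call $Q$ a *boundary cube* if $2B_Q$ meets $\partial\mathbb H$. In this case set
$$\psi_Q(x)=\chi(x_d/\ell_Q)\int_0^{x_d}a_Q'(x',t)\,dt,\qquad z_Q=(\partial_d\psi_Q,\,-\nabla'\!\cdot\psi_Q),$$
where $a_Q'$ denotes the first $d-1$ components of $a_Q$. Then $z_Q$ is supported in $4B_Q$, its last component vanishes on $\partial\mathbb H$, and $b_Q'=0$ near $\partial\mathbb H$.

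The remaining cubes do not affect $\overline{\mathbb H}$, and for them we put $z_Q=0$.

Let $w=v-\sum c_Qz_Q=\sum c_Qb_Q$. By Proposition A.2(2), the series converges in each $W^{\sigma+1,p_\sigma}$ and (1) holds. Also $\|w\|_\infty\le C\|c\|_{\ell^\infty}\le CF_r$. Taking traces term by term gives $w=0$ and $\nabla w'=0$ on $\partial\mathbb H$. Consequently
$$\nabla w=(\nabla\cdot v)\,e_d\otimes e_d\quad\text{on }\partial\mathbb H.\tag{3.5}$$

*Step 3: The pointwise bound.* Let $x\in\mathbb H$. By (3.4) and Lemma 3.2, the interior cubes contribute at most $Cr\|c\|_{\ell^r}$ to $|Dw(x)|$.

Put $\delta=x_d$, and let $\Gamma\subset\partial\mathbb H$ be the disc of radius $\delta$ around $(x',0)$. Only boundary cubes contribute to the trace of $Dw$, so their contribution at $x$ equals
$$\langle Dw\rangle_\Gamma+\sum_{Q\text{ boundary}}c_Q\big(Db_Q(x)-\langle Db_Q\rangle_\Gamma\big).$$
The first term is bounded by (3.5) and (3.2). We split the sum by the side length $\ell$.

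- For each $\ell\ge\delta/(6A_0)$ there are boundedly many nonzero terms, each at most $Cc_Q\delta/\ell$. These levels contribute at most $C\|c\|_{\ell^\infty}$ in total.
- For smaller $\ell$ we have $Db_Q(x)=0$. There are at most $C(\delta/\ell)^{d-1}$ nonzero terms, each at most $Cc_Q(\ell/\delta)^{d-1}$. By Hölder's inequality, such a level contributes at most $C\|c\|_{\ell^r}(\ell/\delta)^{(d-1)/r}$. The sum over these levels is at most $Cr\|c\|_{\ell^r}$.

Together with (3.3), this proves (2). Finally, $\nabla w=Dw+fI/d$ on $\Omega$ for the assembled field, and $F_{r(f)}\le e\|f\|_\infty$. This gives (3.1). $\square$

From now on $\mathcal R$ denotes either $f\mapsto\mathcal R_{r_0}f$ or $f\mapsto\mathcal R_{r(f)}f$, with $\mathcal R0=0$. Both choices satisfy
$$\|\nabla\mathcal Rf\|_\sigma\le C_\sigma\|f\|_\sigma,\qquad s_0\le\sigma\le s.\tag{3.6}$$

**Remark 3.4.** Let $v$ be a compactly supported $l$-form of class $W^{s,p}(\mathbb R^d)$, with $sp=d$ and $1\le l\le d-1$. Its $L^\infty$-normalized wavelet coefficients lie in $\ell^r$ for $r>p$. Subtract from each wavelet term a rescaled exact form, supported in $2B_Q$, with the same value at $x_Q$. Lemma 3.2 then yields a bounded form $\tilde v\in W^{s,p}$ with $d\tilde v=dv$. This is the theorem of [7] for $s=1$, and it is proved in [8] under the restriction $d-l<p$.

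### 3.4. Regularity of the transport vector field and the transport map

We first solve the Jacobian equation near the identity, by the iteration of Graves' open mapping theorem.

**Lemma 3.5.** *There is $\varepsilon>0$ with the following property. If $g$ has mean zero and $\|g\|_s\le\varepsilon$, then there is a Lipschitz field $w$, vanishing on $\partial\Omega$, with*
$$\det(I+\nabla w)=1+g,\qquad\|\nabla(w-\mathcal Rg)\|_s\le C\|g\|_s^2 .$$

*Proof.* Write $\det(I+E)=1+\operatorname{tr}E+P(E)$, where the polynomial $P$ has no constant or linear terms. Put
$$w^0=0,\qquad e^n=1+g-\det(I+\nabla w^n),\qquad w^{n+1}=w^n+\mathcal Re^n .$$
Each $e^n$ has mean zero, because the determinant is a null Lagrangian. Moreover $e^0=g$ and $e^{n+1}=P(\nabla w^n)-P(\nabla w^{n+1})$. Since $X^s$ is an algebra, (3.6) and induction give, for small $\varepsilon$,
$$\|\nabla w^{n+1}\|_s\le C\|g\|_s,\qquad \|e^{n+1}\|_s\le C\|g\|_s\|e^n\|_s\le\tfrac12\|e^n\|_s .$$
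The limit of $w^n$ has the stated properties. $\square$

**Theorem 3.6 (Existence and optimal regularity of transport maps).** *Let A1)–A3) hold with $sp\ge d$. There is a constant $C=C(\Omega,s,p,\kappa,K,M)$ such that the following holds.*

1. *There is a bi-Lipschitz homeomorphism $\Phi$ of $\overline\Omega$, equal to the identity on $\partial\Omega$, with $\Phi_*\nu=\mu$ and*
$$\|\Phi^{\pm1}\|_{W^{1,\infty}}+\|\Phi^{\pm1}\|_{W^{s+1,p}}\le C .$$
2. *$\Phi=\Phi_{0,1}(\xi)$ for a vector field $\xi$ that is piecewise continuous in time, vanishes on $\partial\Omega$, and satisfies*
$$\sup_{t\in[0,1]}\big(\|\xi(t)\|_{W^{1,\infty}}+\|\xi(t)\|_{W^{s+1,p}}\big)\le C .$$

*Proof.* We first transport $\rho\in\{\rho_\nu,\rho_\mu\}$ to the uniform density, using $\mathcal Rf=\mathcal R_{r(f)}f$. Let
$$\rho_t=1+t(\rho-1),\qquad \gamma_t=(\rho-1)/\rho_t .$$
By Proposition A.1, $\|\gamma_t\|_\sigma\le C$ for $t\in[0,1]$ and each $\sigma\le s$.

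Let $h=1/N$ and $t_i=ih$. Starting from $\phi_0=\mathrm{id}$, we construct maps with $\det\nabla\phi_i=\rho_{t_i}$. Given $\phi_i$, the function $g_i=h\,\gamma_{t_i}\circ\phi_i^{-1}$ has integral $h\int(\rho-1)=0$. Call step $i$ *admissible* if Lemma 3.5 applies to $g_i$ and gives a field $w_i$ with
$$\|\nabla w_i\|_\infty\le\tfrac12,\qquad\|\nabla(w_i-\mathcal Rg_i)\|_s\le h .$$
In that case we put $\phi_{i+1}=(\mathrm{id}+w_i)\circ\phi_i$. Its Jacobian is $(1+h\gamma_{t_i})\rho_{t_i}=\rho_{t_{i+1}}$.

Let $L_i$ be the bi-Lipschitz constant of $\phi_i$. We claim that if the steps $0,\dots,n-1$ are admissible, where $n\le N$, then
$$L_i+\|\nabla\phi_i\|_s\le C\qquad(i\le n),\tag{3.7}$$
with $C$ independent of $n$ and $N$.

We have $\|g_i\|_\infty\le Ch$, and Lemma 2.2(1) gives $|g_i|_{s_0}\le ChL_i^C$. The function $a\log(e+b/a)$ increases in both variables, so (3.1) yields
$$\|\nabla w_i\|_\infty\le Ch(1+\log L_i).$$
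Since $L_{i+1}\le(1+2\|\nabla w_i\|_\infty)L_i$, it follows that
$$1+\log L_{i+1}\le(1+Ch)(1+\log L_i).$$
This bounds $L_i$.

Next choose a finite chain $s_0<s_1<\dots<s_l=s$ with gaps less than one. We bound $\|\nabla\phi_i\|_{s_j}$ by induction on $j$. Composition with $\phi_i^{\pm1}$ is uniformly bounded on $X^{s_j}$. For $j=0$ this is Lemma 2.2(1), and for $j\ge1$ it is Lemma 2.2(2) with $\sigma=s_{j-1}$. Hence $\|g_i\|_{s_j}\le Ch$, and (3.6) gives $\|\nabla w_i\circ\phi_i\|_{s_j}\le Ch$. From
$$\nabla\phi_{i+1}=\nabla\phi_i+(\nabla w_i\circ\phi_i)\nabla\phi_i$$
we obtain $\|\nabla\phi_{i+1}\|_{s_j}\le(1+Ch)\|\nabla\phi_i\|_{s_j}$. This proves (3.7).

By (3.7) and Lemma 2.2, $\|g_n\|_s\le Ch$. So step $n$ is admissible once $h$ is below a threshold that depends only on the data. For such $h$ all steps are admissible, and $\phi_N$ transports $\rho\,dx$ to $dx$.

The map $\phi_N$ is the flow end point of
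$$\xi(t)=h^{-1}\,w_i\circ\Big(\mathrm{id}+\frac{t-t_i}{h}\,w_i\Big)^{-1},\qquad t_i\le t<t_{i+1}.$$
Since $\|\nabla w_i\|_s\le Ch$, the chain rule and Lemma 2.2 give $\|\nabla\xi(t)\|_s\le C$.

Let $\phi_\nu$ and $\phi_\mu$ be the maps obtained from the two densities, and put $\Phi=\phi_\mu^{-1}\circ\phi_\nu$. The chain rule and Lemma 2.2 give (1). For (2), run the field for $\nu$ and then the reversed field for $\mu$, both at double speed. $\square$

## 4. Transport Maps Below the Critical Exponent

We now let $sp<d$ and take the uniform distribution as the source. The argument has two parts. First we construct targets that force a large gradient on average against a weight. Then we add small, fast oscillations distributed according to that weight, which turn the large gradient into a large Sobolev norm.

### 4.1. Invertible Sobolev transport maps

Fix $q>d-1$ with $q\ge2$, and a continuous positive probability density $\rho$ on $\overline\Omega$. Let $\mathcal T_q(\rho)$ consist of the maps $T\in W^{1,q}(\Omega;\mathbb R^d)$ such that

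- $T_*dx=\rho\,dx$;
- $\psi\circ T\in W_0^{1,q}(\Omega)$ for all $\psi\in C_c^\infty(\Omega)$;
- $\phi\circ T=\mathrm{id}$ a.e. for some $\phi\in W^{1,1}(\Omega;\mathbb R^d)$.

Then also $T\circ\phi=\mathrm{id}$ a.e. To such a map we attach the matrix field $J=\rho\,(\nabla T\circ\phi)$, which lies in $L^q$.

**Lemma 4.1.**

1. *Every homeomorphism $T\in W^{1,q}$ of $\Omega$ onto itself with $T_*dx=\rho\,dx$ lies in $\mathcal T_q(\rho)$.*
2. *For $T\in\mathcal T_q(\rho)$ we have*
$$\rho(T)\,|\det\nabla T|=1,\qquad|\nabla\phi|\le C\rho^{2-d}|J|^{d-1}\quad\text{a.e.}\tag{4.1}$$
*For compactly supported Lipschitz $\psi$ and bounded $b\in C^1(\mathbb R^d)$ with bounded gradient,*
$$\int\big(\rho\,\psi\,\nabla b(\phi)+b(\phi)\,J^T\nabla\psi\big)\,dy=0.\tag{4.2}$$
3. *If $\rho_n\to\rho$ uniformly and $T_n\in\mathcal T_q(\rho_n)$ converges weakly to $T$ in $W^{1,q}$, then $T\in\mathcal T_q(\rho)$.*

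*Proof.* Outside a null set, the domain of a Sobolev map splits into countably many pieces on which it agrees with $C^1$ maps. In both (1) and (2), $T$ is injective outside a null set, so the area formula on these pieces gives the first identity in (4.1).

A homeomorphism in $W^{1,q}$ with $q>d-1$ is differentiable a.e., so its Jacobian has one sign. As the Jacobian is nonzero a.e., the inverse lies in $W^{1,1}_{\rm loc}$ by [14]. In both cases the chain rule on the pieces gives $\nabla\phi=(\nabla T\circ\phi)^{-1}$, and Cramer's rule gives the bound in (4.1). In particular $\phi\in W^{1,q/(d-1)}$. For a homeomorphism $\psi\circ T$ has compact support, so (1) follows.

For smooth $\psi$, identity (4.2) is $\int\nabla\big(b\cdot\psi\circ T\big)\,dx=0$ after a change of variables. The Lipschitz case follows by approximation.

In (3), the first two conditions pass to the limit. By (4.1), a subsequence of the inverses converges to some $\phi$, weakly in $W^{1,q/(d-1)}$ and strongly in $L^1$. The densities $\rho_n$ are uniformly bounded. Approximating $\phi$ by continuous maps therefore shows that $\phi_n\circ T_n\to\phi\circ T$ in $L^1$. $\square$

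### 4.2. Densities that force a large weighted gradient

For $N\ge2$, let $\Sigma_N\subset[0,1]^d$ be the union of the slabs
$$i/N\le y_1\le i/N+N^{-2},\qquad 0\le i<N .$$
Tile $\Sigma_N$ by cubes of side $N^{-2}$, called the *children* of the unit cube. Choose $\vartheta_N\in C_c^\infty((0,1)^d\setminus\Sigma_N)$ with mean zero and $|\vartheta_N|\le1$, such that $\vartheta_N\to\sin(2\pi y_2)$ in $L^1$.

Starting from an axis-parallel cube $Q_0\Subset\Omega$, take children repeatedly to form generations $0,\dots,N$. Let $\Theta_{N,Q_0}$ be the sum of the rescaled copies of $\vartheta_N$ on all these cubes. The supports are disjoint, so $|\Theta_{N,Q_0}|\le1$.

The next proof adapts the maximal stretching argument of Burago and Kleiner [11] to random maps and to fluxes through slabs. Convex combinations of Jacobians of Lipschitz maps were studied by Takáč [24].

**Proposition 4.2.** *Given $0<\varepsilon<\bar\rho$ and $\Lambda>0$, there is $N$ with the following property. If $\rho=\bar\rho+\varepsilon\Theta_{N,Q_0}$ on some cube $Q_0$, then there is a step function $\omega\ge0$ on $Q_0$ with $\int\omega=1$ and*
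$$\int|J|^q\,\omega\,dy\ge\Lambda\qquad\text{for all }T\in\mathcal T_q(\rho).$$

*Proof.* Suppose this fails for every $N$. Consider the vectors $(\langle|J|^q\rangle_Q)_Q$, indexed by the finitely many cubes of the construction, as $T$ ranges over $\mathcal T_q(\rho)$. Their convex hull meets the set where all coordinates are less than $\Lambda$. Otherwise a separating hyperplane would provide a weight $\omega=\sum\omega_Q\mathbf 1_Q/|Q|$. So there is a random $T$, taking finitely many values, with
$$\mathbb E\langle|J|^q\rangle_Q\le\Lambda\quad\text{for all }Q .$$

Put $\alpha_Q=\langle J^Te_1\rangle_Q$, and let $S_n\le\Lambda^{2/q}$ be the maximum of $\mathbb E|\alpha_Q|^2$ over generation $n$. For some $n<N$ we have $S_{n+1}\le S_n+\Lambda^{2/q}/N$. Choose $Q$ attaining $S_n$. Rescale $y$ and $\phi$ by the same factor so that $Q$ becomes the unit cube. This preserves (4.2) and the bound on $\nabla\phi$. We write $\operatorname{av}$ for the average over the children $Q'$ of $Q$.

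We have $N\mathbf 1_{\Sigma_N}-1=W'(y_1)$ for a function $W$ with $|W|\le1/N$. For $\psi\in C_c^\infty((0,1)^d)$, apply (4.2) with $b=1$ and the test function $W\psi$. Then replace $\psi$ on each child by its value at the center. This gives
$$\Big|\int_Q\psi\,J^Te_1-\operatorname{av}\big(\psi(y_{Q'})\,\alpha_{Q'}\big)\Big|\le\frac CN\,\|\nabla\psi\|_\infty\int_Q|J| .\tag{4.3}$$
Take $0\le\psi\le1$ equal to $1$ outside a boundary layer of width $N^{-1/2}$, with $\|\nabla\psi\|_\infty\le CN^{1/2}$. The moment bounds on $Q$ and on its children then give $\mathbb E|\alpha_Q-\operatorname{av}\alpha_{Q'}|^2\to0$ as $N\to\infty$. Expanding the square,
$$\mathbb E\operatorname{av}|\alpha_{Q'}-\alpha_Q|^2\le S_{n+1}-S_n+o(1)\to0 .$$

By Markov's inequality we can select for each $N$ a realization $(\phi_N,J_N)$ with $\int_Q|J_N|^q\le3\Lambda$ and $\operatorname{av}|\alpha_{Q'}-\alpha_Q|^2\to0$. Subtract constants from $\phi_N$ and pass to a subsequence. By (4.1), we may assume
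$$J_N\rightharpoonup J\ \text{ in }L^q,\qquad\phi_N\to\phi\in W^{1,q/(d-1)}\ \text{ a.e.},\qquad\alpha_Q\to\alpha\in\mathbb R^d .$$
By (4.3), $J^Te_1\equiv\alpha$. The rescaled densities are bounded and converge in $L^1$ to $\rho_\infty=\bar\rho+\varepsilon\sin(2\pi y_2)$. So (4.2) holds for $(\rho_\infty,\phi,J)$.

Let $y_0$ be a Lebesgue point of $J$ at which $\phi$ is differentiable in the $L^1$ sense. Blowing up (4.2) at $y_0$, we find that it holds for the constants $\rho_\infty(y_0)$, $J(y_0)$ and the linear map $\nabla\phi(y_0)$. An integration by parts gives $\nabla\phi\,J=\rho_\infty I$ at $y_0$. Hence $J\,\nabla\phi=\rho_\infty I$ a.e. The first row of this identity reads
$$\nabla(\alpha\cdot\phi)=\rho_\infty e_1 .$$
This forces $\partial_2\rho_\infty=0$, a contradiction. $\square$

### 4.3. Oscillating perturbations of the target

In this subsection $s=k\in\mathbb N$ and $q=(k+1)p>d-1$. By the Gagliardo–Nirenberg inequality, bounded maps in $W^{k+1,p}$ lie in $W^{1,q}$.

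Let $\rho$ be smooth and positive on $\overline\Omega$, and let $0\le\beta\in C_c^\infty(\Omega)$. For large $\lambda$, define the probability densities
$$\rho_\lambda=\rho+\lambda^{-k-1}\sum_{i=1}^d\partial_i\big(\beta\sin\lambda y_i\big).$$
They converge uniformly to $\rho$, and $\limsup_\lambda\|\rho_\lambda-\rho\|_{W^{k,p}}\le C\|\beta\|_p$.

**Proposition 4.3.** *Suppose that for all large $\lambda$ there is $T_\lambda\in\mathcal T_q(\rho_\lambda)$ with $\|T_\lambda\|_{W^{k+1,p}}\le n$. Then some $T\in\mathcal T_q(\rho)$ satisfies*
$$\int|J|^q\beta^p\,dy\le Cn^p,$$
*where $C$ depends only on $d,k,p$ and on upper and lower bounds for $\rho$.*

*Proof.* Extend $\rho$ to a smooth positive function on $\mathbb R^d$. Along a sequence, $T_\lambda\to T$ in $W^{1,p}$, and $T\in\mathcal T_q(\rho)$ by Lemma 4.1. After a diagonal extraction, the means of $(T_\lambda,\nabla T_\lambda)$ over $B(x,R/\lambda)$ converge to $(T(x),\nabla T(x))$ for a.e. $x$ and all $R\in\mathbb N$. Put
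$$G_R(x)=\liminf_\lambda\Big\langle\sum_{j\le k+1}|\nabla^jT_\lambda|^p\Big\rangle_{B(x,R/\lambda)} .$$
Fatou's lemma gives $\int G_R\le Cn^p$. By Fatou's lemma again, it suffices to prove
$$\beta(T(x))\,|\nabla T(x)|^{k+1}\le C\liminf_{R\to\infty}G_R(x)^{1/p}\quad\text{a.e.}\tag{4.4}$$

Fix $x$ at which the means converge, all $G_R(x)$ are finite, and $\rho(T)|\det\nabla T|=1$. Write $y=T(x)$, $A=\nabla T(x)$ and $\zeta_i=A^Te_i$. Fix $R$ and a subsequence realizing $G_R(x)$.

Let $P_\lambda$ be the polynomial of degree at most $k$ for which all derivatives of $T_\lambda-P_\lambda$ of order $0,\dots,k$ have mean zero on $B(x,R/\lambda)$. Its derivatives at $x$ stay bounded, with $P_\lambda(x)\to y$ and $\nabla P_\lambda(x)\to A$. By Poincaré's inequality, the maps
$$V_\lambda(z)=\lambda^{k+1}(T_\lambda-P_\lambda)(x+z/\lambda)$$
are bounded in $W^{k+1,p}(B(0,R))$. Along a further subsequence, $V_\lambda\to V$ and $\nabla V_\lambda\to\nabla V$ a.e., with
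$$\langle|\nabla^{k+1}V|^p\rangle_{B(0,R)}\le G_R(x),$$
and $\lambda P_\lambda(x)\to\theta$ modulo $2\pi\mathbb Z^d$. Thus $\lambda T_\lambda(x+z/\lambda)\to\theta+Az$ modulo $2\pi\mathbb Z^d$.

Let $\varsigma$ be the sign of $\det A$. For a.e. $z$ and all large $\lambda$, we have $\varsigma\det\nabla T_\lambda=1/\rho_\lambda(T_\lambda)$ at $x+z/\lambda$. Expanding both sides to order $\lambda^{-k}$ gives, for a.e. $z$,
$$\lambda^k\Big[\frac1{\rho(P_\lambda)}-\varsigma\det\nabla P_\lambda\Big]\Big(x+\frac z\lambda\Big)\longrightarrow\varsigma\operatorname{cof}A:\nabla V(z)+\frac{\beta(y)}{\rho(y)^2}\sum_j\cos(\theta_j+\zeta_j\cdot z).$$
By Taylor's formula, the left side is within $O(1/\lambda)$ of a polynomial in $z$ of degree at most $k$. So the right side is such a polynomial.

Fix $i$, let $e=\zeta_i/|\zeta_i|$, and let
$$\varphi(z)=R^{-d}\chi_0(z/R)\exp(-\mathrm i\,\zeta_i\cdot z),$$
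where $\chi_0\in C_c^\infty(B(0,1))$ has integral one. Integrating the right side against $\partial_e^{k+1}\varphi$ gives zero, so its two terms contribute equally in modulus.

The vectors $\pm\zeta_j$ are distinct. The modulus of the trigonometric contribution therefore tends to $\beta(y)|\zeta_i|^{k+1}/(2\rho(y)^2)$ as $R\to\infty$, uniformly in $\theta$. For the other term we integrate by parts and use $(\operatorname{cof}A)\zeta_i=(\det A)e_i$. Its modulus is
$$\Big|\int\partial_e^{k+1}V\cdot(\operatorname{cof}A)\nabla\varphi\Big|\le C\Big(\frac1{\rho(y)}+\frac{|\operatorname{cof}A|}R\Big)G_R(x)^{1/p}.$$
Letting $R\to\infty$ and summing over $i$ proves (4.4). $\square$

### 4.4. Non-existence of regular transport maps

Let $\mathcal D$ be the set of probability densities in $W^{s,p}(\Omega)\cap C(\overline\Omega)$ that are positive on $\overline\Omega$, with the norm $\|\cdot\|_s$. It is an open subset of a closed affine subspace of a Banach space, hence a Baire space.

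**Theorem 4.4 (Sharpness of the critical exponent).** *Let A1) hold, let $sp<d$, and let $\nu$ be uniform. For every $\rho_\mu$ in a residual subset of $\mathcal D$, the following holds.*

1. *No Lipschitz homeomorphism of $\Omega$ onto itself transports $\nu$ to $\mu$.*
2. *If $s=k\in\mathbb N$ and $(k+1)p>d-1$, then no $W^{k+1,p}$ homeomorphism of $\Omega$ onto itself transports $\nu$ to $\mu$.*

*Proof.* For (1), take $q=d$ and $Y=W^{1,\infty}$. For (2), take $q=(k+1)p$ and $Y=W^{k+1,p}$. Let $\mathcal A_n$ be the set of $\rho\in\mathcal D$ for which some $T\in\mathcal T_q(\rho)$ has $\|T\|_Y\le n$. By Lemma 4.1, these sets are closed, and it suffices to show that they have empty interior.

Smooth densities that are constant on some ball are dense in $\mathcal D$. Indeed, flattening a smooth function on a ball of radius $\ell$ changes it by $O(\ell+\ell^{1+d/p-s})$ in norm, and we may then renormalize. Suppose that $\mathcal A_n$ contains a ball of radius $3\delta<\min\rho_*$ around such a density $\rho_*$, whose constant value is $\bar\rho$.

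Given $\Lambda$, take $N$ from Proposition 4.2 with $\varepsilon=\delta/2$. If $Q_0$ has side $\ell$, the $W^{s,p}$ norm of $\Theta_{N,Q_0}$ is at most $C_N\ell^{d/p-s}$. So we can choose $Q_0$ inside $\{\rho_*=\bar\rho\}$ such that $\rho=\rho_*+\varepsilon\Theta_{N,Q_0}$ is within $\delta$ of $\rho_*$. Let $\omega$ be the weight from Proposition 4.2.

In case (1), $\rho\in\mathcal A_n$ gives $\Lambda\le Cn^q$.

In case (2), choose $\beta\in C_c^\infty(\Omega)$ with $\beta\ge c\delta\,\omega^{1/p}$ and $\|\beta\|_p\le2c\delta$. For a small $c=c(d,k,p)$, we have $\rho_\lambda\in\mathcal A_n$ for all large $\lambda$. Propositions 4.2 and 4.3 then give $\Lambda\le C(n/\delta)^p$.

In both cases $C$ is independent of $\Lambda$, which is absurd. $\square$

**Corollary 4.5.** *Let $d\in\{2,3\}$, $k\in\mathbb N$ and $1<p<\infty$. All pairs of $W^{k,p}$ probability densities that are bounded above and away from zero are joined by $W^{k+1,p}$ homeomorphisms of $\Omega$ if and only if $kp\ge d$.*

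*Proof.* Since $(k+1)p>2\ge d-1$, this follows from Theorems 3.6 and 4.4. $\square$

## 5. Degenerate Densities and the Fisher–Rao Path

At the critical exponent, Theorem 3.3(2) with $r=r_0$ controls $Dw$ without any interior bound on $f$. Combined with the Fisher–Rao path considered in [17], this allows us to drop A2). For example, a density may now behave like $\exp(\pm|\log|x||^\gamma)$ near an interior point, for $0<\gamma<1-1/p$.

Let $H(A)=\|A\|\|A^{-1}\|$ in the operator norm. This quantity is submultiplicative. A homeomorphism $\phi\in W^{1,d}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ is quasiconformal if $H(\phi):=\|H(\nabla\phi)\|_\infty$ is finite.

For $0<s<1$ and $sp=d$, composition with such a map is bounded for the $W^{s,p}(\mathbb R^d)$ seminorm, with a bound depending only on $d$, $s$ and $H(\phi)$ [19]. Suppose that $\phi$ is the identity outside $\Omega$. Extending $g$ with support in a fixed ball and using Poincaré's inequality, we obtain
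$$|g\circ\phi^{-1}|_s\le C(H(\phi))\,|g|_s .\tag{5.1}$$

**Theorem 5.1 (Quasiconformal transport maps).** *Let A1) hold and $sp=d$. Let $\rho_\nu,\rho_\mu$ be probability densities whose logarithms lie in $W^{s,p}(\Omega)$ and have bounded traces on $\partial\Omega$. Then there is a quasiconformal map $\Phi$, equal to the identity outside $\Omega$, with $\Phi_*\nu=\mu$. If $\mu$ is uniform, then $\det\nabla\Phi=\rho_\nu$ a.e. in $\Omega$.*

*Proof.* By the Sobolev embedding we may assume $s\le1/2$, so that $s_0=s$. Quasiconformal maps form a group, so it suffices to transport one such density $\rho$ to the uniform density.

*Step 1: Small bounded potentials.* Let $V$ be bounded, with zero trace and $|V|_s\le\varepsilon_0$. We claim that if $\varepsilon_0=\varepsilon_0(\Omega,s)$ is small, then the density proportional to $e^V$ is the Jacobian of a map $\phi$ with $H(\phi)\le2$ that is the identity outside $\Omega$.

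We repeat the construction in Theorem 3.6 along the path $\rho_t=e^{tV}/\int e^{tV}$, now with $\mathcal R=\mathcal R_{r_0}$. Suppose $\det\nabla\phi_i=\rho_{t_i}$ and $H(\phi_i)\le2$. The function $U=V\circ\phi_i^{-1}$ has zero trace, and $|U|_s\le C\varepsilon_0$ by (5.1). The next increment is
$$g_i=\frac{\rho_{t_{i+1}}}{\rho_{t_i}}\circ\phi_i^{-1}-1=\frac{e^{hU}}{\int e^{hU}}-1 .$$
For $h\|V\|_\infty\le1$ it satisfies
$$|g_i|_s+\|g_i\|_{L^\infty(\partial\Omega)}\le Ch\varepsilon_0,\qquad\|g_i\|_\infty\le Ch\|V\|_\infty .$$
If $h$ is small enough in terms of $\|V\|_\infty$ and $\varepsilon_0$, Lemma 3.5 and Theorem 3.3(2) give a field $w_i$ with
$$\|\nabla w_i\|_\infty\le\tfrac14,\qquad \|Dw_i\|_\infty\le Ch\varepsilon_0 ,$$
where $C$ does not depend on $V$. Hence $H(\phi_{i+1})\le(1+Ch\varepsilon_0)H(\phi_i)$. Choosing $\varepsilon_0$ with $e^{C\varepsilon_0}\le2$ closes the induction.

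*Step 2: Small unbounded potentials.* Let $V$ have zero trace, with $|V|_s\le\varepsilon_0$ and $Z=\int e^V<\infty$. Truncation does not increase $|V|_s$, so Step 1 applies to the truncations $V_n$ at height $\pm n$. The resulting maps are uniformly quasiconformal and equal to the identity outside $\Omega$. A subsequence therefore converges uniformly to a quasiconformal map $\phi$ [18]. Since $e^{V_n}\to e^V$ in $L^1$, the map $\phi$ transports $e^V\,dx/Z$ to $dx$.

*Step 3: The general case.* Write $\log\rho=V+b$, where $b$ is the truncation of $\log\rho$ at a large height. Then $V$ has zero trace, $e^V$ is integrable, and $|V|_s\le\varepsilon_0$ by dominated convergence. The map from Step 2 transports $\rho$ to the density $Ze^{b\circ\phi^{-1}}$. This density is bounded above and away from zero, and it lies in $W^{s,p}$ by (5.1). Theorem 3.6 transports it to the uniform density by a bi-Lipschitz map that is the identity on $\partial\Omega$.

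The last assertion of the theorem follows from the change of variables formula for quasiconformal maps. $\square$

## 6. Conclusion

For densities bounded above and away from zero, $sp=d$ is the exact threshold for bi-Lipschitz transport with a gain of one Sobolev derivative, and the endpoint is included. Reaching it requires giving up the $L^2$ optimality of Beckmann's flux. The bounds depend only on the constants in Assumptions 2.1, so they are uniform over any family of conditional targets that satisfies these assumptions. We have not studied the regularity of the maps in the conditioning parameter.

Three subcritical questions remain open here. Theorem 4.4(2) does not cover fractional $s$ or the range $(k+1)p\le d-1$, which occurs for $d\ge4$. It does not address non-injective generators. It also leaves open whether $\det\nabla\phi=\rho$ has a solution in $W^{k+1,p}$ when no regularity is required of $\phi^{-1}$.

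## Appendix A. Products and Wavelet Expansions

The space $W^{\tau,q}$ is the Triebel–Lizorkin space $F^\tau_{q,b}$, with $b=2$ for integer $\tau$ and $b=q$ otherwise. Statements on $\Omega$ follow from those on $\mathbb R^d$ by extension.

**Proposition A.1 ([9, 10, 23]).** *Let $sp\ge d$ and $0<\sigma\le s$.*

1. *$X^\sigma\subset F^\tau_{p_\tau,b}$ for $0<\tau<\sigma$ and $1<b<\infty$. In particular, $X^\sigma\subset X^\tau$.*
2. *$\|fg\|_\sigma\le C\|f\|_\sigma\|g\|_\sigma$. If $f\ge\kappa>0$, then $\|1/f\|_\sigma$ is bounded in terms of $\kappa$ and $\|f\|_\sigma$.*
3. *$\|fg\|_{W^{\tau,q}}\le C\|f\|_\sigma\|g\|_{W^{\tau,q}}$ for $0\le\tau<\sigma$ and $1<q\le p_\sigma$.*

Items (1) and (2) are the Gagliardo–Nirenberg, product and composition estimates of these references. Item (3) is trivial for $\tau=0$. For $\tau>0$, use the fractional Leibniz rule
$$\|fg\|_{F^\tau_{q,b}}\le C\big(\|f\|_\infty\|g\|_{F^\tau_{q,b}}+\|f\|_{F^\tau_{p_\tau,b}}\|g\|_{q_1}\big),\qquad\frac1{q_1}=\frac1q-\frac\tau{sp}>0 .$$
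Then apply (1) and the embedding $W^{\tau,q}\subset L^{q_1}$, which holds because $sp\ge d$.

**Proposition A.2 ([25, Sections 1.5 and 1.7]).** *Let $n=\lceil s\rceil+3$. There is $A_0\ge1$ such that, in the notation of Section 3.2 and for each $j_0$, every compactly supported field $v\in W^{s+1,p}(\mathbb R^d)$ has an expansion $v=\sum_Qc_Qa_Q$ with*
$$c_Q\ge0,\qquad\operatorname{supp}a_Q\subset B_Q,\qquad|\nabla^ia_Q|\le C\ell_Q^{1-i}\quad(0\le i\le n).$$
*Here $c_Q=0$ unless $B_Q$ meets $\operatorname{supp}v$, and the following holds.*

1. *$\|c\|_{\ell^\infty}\le C\|v\|_{B^1_{\infty,\infty}}$. If $0<\sigma<1$ and $\sigma r\ge d$, then $\|c\|_{\ell^r}\le C\|v\|_{W^{1+\sigma,r}}$.*
2. *Let $z_Q$ be supported in $4B_Q$, with $|\nabla^iz_Q|\le C\ell_Q^{1-i}$ for $0\le i\le n-1$. If $v\in W^{\sigma+1,q}$ with $0<\sigma\le s$ and $1<q<\infty$, then $\sum c_Qz_Q$ converges unconditionally in $W^{\sigma+1,q}$, with norm at most $C\|v\|_{W^{\sigma+1,q}}$.*

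The expansion groups the terms of a sufficiently smooth Daubechies wavelet series by their dyadic cubes. Item (1) follows from the wavelet characterization of these spaces. Item (2) combines that characterization with the synthesis theorem for smooth atoms, which needs no moment conditions because the smoothness is positive and $q,b>1$.
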